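# Identifying Dependent Latent Variables from Three Environments: A Polyhedral Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning needs latent variables that are identifiable even though they depend on one another. Lu, Wu, Hernández-Lobato and Schölkopf (2021) proved identifiability for exponential family priors whose sufficient statistics include a ReLU network. Their theorem requires $k+1$ values of the label–environment pair, where $k$ is at least twice the latent dimension $n$ plus the output dimension of the network. We show that the kinks of the network can replace almost all of these values. For $n\ge3$, arbitrary $C^2$ decoders and generic priors from a broad class of architectures, three values determine the latent likelihood ratios exactly, up to permuting, rescaling and shifting coordinates. They also place every latent point in the correct linear region of the network. For a random first layer of width $N$, the remaining error is $O(n\log N/N)$ on bounded sets. With at most $n$ values this dependence on $N$ is optimal up to the logarithm, and with $n+1$ values the error is generically zero. For smooth decoders and analytic non-quadratic statistics, two values suffice, or one if the base measure is constant. If the decoders are analytic or piecewise affine, these values give exact recovery.

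## 1 Introduction

A predictor is more likely to survive a change of environment if it uses the causes of its target. When the causes are hidden behind a nonlinear observation process, they must first be recovered. Two causes of one label are typically dependent given that label, so results for conditionally independent sources do not apply.

Lu et al. (2021) addressed this with the non-factorized identifiable variational autoencoder (NF-iVAE), which models the dependence by a ReLU network inside the prior. Their guarantee becomes more demanding as the prior becomes more expressive. Call a value of the pair (label, environment) a *condition*. Each output of the network costs one more condition. Their Colored MNIST prior has $20+45$ sufficient statistics, so the theorem asks for 66 conditions, whereas the training data contain four.

Their proof removes the network by differentiating twice, which discards the set where the network bends. We work on that set. A smooth change of coordinates must reproduce the jump across each kink. The jump is an affine function of the latent variables, so it acts as an extra condition that is valid on the kink. Where $n$ kinks meet, the change of coordinates is affine to second order. Three conditions then carry this rigidity along every edge of the network's polyhedral decomposition.

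Our contributions are as follows. (1) We determine the full ambiguity of the NF-iVAE from three conditions, against competing models of any size, and show that two conditions do not suffice in general (Theorem 1). (2) We bound the remaining error above and below, at rates in the width that match up to a logarithm (Theorem 2). (3) We give a necessary and sufficient criterion for the error to vanish, which generically holds with $n+1$ conditions (Theorem 3). (4) With more regularity, we reduce the number of conditions to two or one (Theorems 4 and 5).

## 2 Preliminaries

### 2.1 Variational Autoencoders with Non-Factorized Priors

Let $X\in\mathbb R^n$, $n\ge2$, be latent. Let $O\in\mathbb R^d$ be observed, and let $U=(Y,E)$ collect the label and the environment. The NF-iVAE is

$$
O=f(X)+\epsilon,\qquad p(x\mid u)=\frac{Q(x)}{Z(u)}\exp\big(\lambda(u)^\top T(x)\big),\qquad T(x)=\big(T_1(x_1),\dots,T_n(x_n),T_{NN}(x)\big),
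\tag{1}
$$

where $T_{NN}$ is a ReLU network. Put $k=\dim T$. Besides regularity, Theorem 1 of Lu et al. (2021) assumes that $\dim T_i\ge2$ and that there are conditions $u_0,\dots,u_k$ with the vectors $\lambda(u_a)-\lambda(u_0)$ linearly independent. It concludes that $X$ is identifiable up to a permutation and a componentwise transformation.

### 2.2 Linear Regions

*Piecewise affine* will mean continuous and affine on each of finitely many polyhedra covering $\mathbb R^n$. A matrix is *monomial* if it has exactly one nonzero entry in each row and column. A *monomial map* is an affine map with monomial linear part, so it only permutes, rescales and shifts coordinates.

**Definition 1.** A piecewise affine map $h:\mathbb R^n\to\mathbb R^m$ *tiles* $\mathbb R^n$ if there is a finite polyhedral complex covering $\mathbb R^n$, with at least one vertex, such that:

- on each $n$-dimensional polyhedron $R$ of the complex, $h$ equals an affine map $h_R$;
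- $h_R\neq h_{R'}$ whenever $R$ and $R'$ share a facet.

The closed convex polyhedra $R$ are the *cells*. The union $\Gamma$ of all vertices and edges, bounded or not, is the *skeleton*.

## 3 Problem Setup

### 3.1 A Motivating Example

Suppose that the log-likelihood ratio of two conditions is $x_1^4+x_2^4$. Moving points along its level curves leaves it unchanged, so the data say little about position along these curves.

Now add $|x_1+x_2|+|x_1-2x_2|$. Across the first kink, the formula for the ratio jumps by $2(x_1+x_2)$. A competing model must have a kink at the same observations, with a jump that is affine in its own coordinates. Along the kink, the two jumps and their derivatives must agree. The second kink gives a second affine relation, and at the crossing point both hold. A wide network has many such points, and our task is to show that they all select the same affine map.

### 3.2 Assumptions on the Model Class

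We compare a true model with a competitor, marked by tildes. They may differ in $f,Q,T,\lambda$, including the architecture and the dimension of $T$. They are *equivalent* if they give the same law of $O$ at each observed condition.

**Assumption 1** (both models).

- (a) The noise is independent of $(X,U)$ and has the same law in both models. Its characteristic function is nonzero almost everywhere.
- (b) The decoder is a $C^2$ embedding of $\mathbb R^n$ with closed image.
- (c) The base measure is a positive measurable function, each $T_i$ is $C^2$, and $T_{NN}$ is piecewise affine.

Closedness is used only to show that the decoders have the same image. It can be replaced by that property, which the proof of Lu et al. takes for granted. We do not require $\dim T_i\ge2$.

We summarize the prior by a *potential* $G:\mathbb R^n\to\mathbb R^m$, in one of two regimes.

- **Ratio regime.** The base measures are arbitrary and the conditions are $u_0,\dots,u_m$. Put $G_a=\log p(\cdot\mid u_a)-\log p(\cdot\mid u_0)$ and $\kappa=0$.
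- **Density regime.** Both models have $Q\equiv1$ and the conditions are $u_1,\dots,u_m$. Put $G_a=\log p(\cdot\mid u_a)$ and $\kappa=(1,\dots,1)$.

In both regimes

$$G=S+h,\qquad S(x)=\sum_{i=1}^nS_i(x_i),$$

where $S_i:\mathbb R\to\mathbb R^m$ comes from $T_i$, and the piecewise affine map $h$ comes from $T_{NN}$ and the normalizing constants. For equivalent models, the map $v=\tilde f^{-1}\circ f$ sends true latent values to recovered ones. By Lemma 1 it satisfies

$$G=\tilde G\circ v+\kappa\log|\det Dv|.\tag{2}$$

### 3.3 Assumptions on the Prior

The next two assumptions concern only the true model.

**Assumption 2.** The map $h$ tiles $\mathbb R^n$.

**Assumption 3.**

- (a) At some vertex $q$, the vectors $S_1''(q_1),\dots,S_n''(q_n)\in\mathbb R^m$ are pairwise linearly independent.
- (b) On each edge, with direction $e$, there is a dense set of points $x$ at which at least three of the $n$ vectors $e_iS_i''(x_i)$ lie outside the span of the directional derivative $\partial_eG(x)$.

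Pairwise independence is possible in $\mathbb R^2$ for any $n$, which is why three conditions can suffice. For the Gaussian statistics $T_i=(x_i,x_i^2)$, the vectors $S_i''$ are constant. In that case (a) implies (b) whenever each edge direction has at least four nonzero coordinates.

**Proposition 1.** Fix analytic, non-affine $T_1,\dots,T_n$. Let $T_{NN}$ be a fully connected network with biases, an affine output layer, activation $\max(t,\gamma t)$ with $0\le\gamma<1$, and at least $n$ units in its first hidden layer. If $\gamma=0$, consider only weights for which no hidden layer after the first is entirely inactive on an open set. Outside a Lebesgue null set of weights and natural parameters:

- (a) Assumption 2 holds, and the cells are the activation regions of the network.
- (b) If $n\ge3$ and $m\ge2$, Assumption 3 holds.
- (c) If $m\ge n$, then $DG$ has rank $n$ at some interior point of every cell.

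The restriction on the weights is vacuous for one hidden layer, which is the architecture of the Colored MNIST prior of Lu et al. Leaky networks of every depth are covered as well.

## 4 Identifiability from Few Conditions

All proofs are in the appendices.

### 4.1 Three Conditions

**Theorem 1.** In the ratio regime, let Assumptions 1–3 hold. For every equivalent model there is a monomial map $A$ such that, with $w=A^{-1}\circ v$:

- (i) $\tilde G\circ A=G$ on $\mathbb R^n$;
- (ii) $w$ maps every cell onto itself, and $G\circ w=G$;
- (iii) $w(x)=x$ and $Dw(x)=I$ for all $x\in\Gamma$.

Conversely, for every monomial map $A$ and every $C^2$ diffeomorphism $w$ with $G\circ w=G$, some equivalent model has $v=A\circ w$.

By Proposition 1, the theorem applies generically with three conditions, for every $n\ge3$ and every $k$. Part (i) recovers the likelihood ratios as functions on latent space, including their interaction terms. Part (ii) confines all remaining entanglement to single cells.

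Three cannot be replaced by two. With Gaussian statistics and two conditions, there is always an equivalent model for which $v$ is linear and not monomial (Theorem 5(c)). This contradicts (iii).

### 4.2 The Size of the Remaining Ambiguity

**Theorem 2.** Consider the ratio regime under Assumption 1.

(a) In the setting of Proposition 1(b), let the first layer have $N>2n$ units with independent standard Gaussian weights and biases. For $0<\delta<1$ put

$$\alpha=\pi\,\frac{2n\log(3N/n)+\log(4/\delta)}{N-2n}.$$

With probability at least $1-\delta$ over the first layer, the following holds for almost all remaining parameters allowed in Proposition 1. Every equivalent model admits a monomial map $A$ with

$$\|A^{-1}(v(x))-x\|\le2\alpha(1+\|x\|^2)\qquad\text{whenever }\alpha\sqrt{1+\|x\|^2}\le\tfrac12 .$$

(b) Suppose that there are at most $n$ conditions, the $T_i$ are polynomials of degree at most $K$, and $T_{NN}$ has one hidden layer of $N$ units with any weights. Then some equivalent model, with $v$ of class $C^\infty$, satisfies

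$$\inf_{A\text{ affine}}\ \sup_{\|x\|\le1}\|A(v(x))-x\|\ge c/N,$$

where $c>0$ depends only on $n$ and $K$.

For random shallow networks with polynomial statistics, the worst-case error is therefore of order $1/N$, up to a logarithm, for every number of conditions from 3 to $n$. Widening the prior improves identifiability.

### 4.3 Exact Recovery

**Theorem 3.** Under the hypotheses of Theorem 1, suppose that the true $T_i$ are analytic. The following are equivalent:

- (i) For every equivalent model, $v$ is a monomial map.
- (ii) For every equivalent model, $v$ is componentwise up to a permutation.
- (iii) $DG$ has rank $n$ at some interior point of every cell.

Thus $n+1$ conditions are necessary for exact recovery with $C^2$ decoders. In the setting of Proposition 1 with $n\ge3$, they are generically sufficient. This replaces $k+1$ by the optimal number and makes the componentwise transformation affine.

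### 4.4 Two Conditions or One

Call $S$ *separated* if, for all $i\ne j$, the maps $x\mapsto S_i''(x_i)$ and $x\mapsto S_j''(x_j)$ are linearly independent as functions on $\mathbb R^n$. For $m=1$, this says that no $S_i$ is affine and at most one is quadratic. For Gaussian statistics it holds generically when $m\ge2$.

**Theorem 4.** In either regime, with any $m\ge1$, let Assumptions 1 and 2 hold. Suppose that both decoders are $C^\infty$, all $T_i$ and $\tilde T_i$ are analytic, and no $S_i'$ is constant or periodic. If the models are equivalent, there is an invertible affine map $A$ such that

$$G=\tilde G\circ A+\kappa\log|\det DA|$$

and $A^{-1}\circ v$ maps every cell onto itself. If $S$ is separated, $A$ is monomial.

The proof of Theorem 2(a) uses only the preservation of cells, so its bound applies here too. For example, let $p(x)\propto\exp(-\sum_ix_i^4+h(x))$, with $h$ a random shallow network. From one distribution, with no auxiliary variable, this prior is identified up to a monomial map. The latent variables are identified to accuracy $O(n\log N/N)$ on bounded sets.

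For the usual classes of neural decoders, the ambiguity inside cells disappears.

**Theorem 5.** In either regime, with any $m\ge1$, let Assumption 1 hold and let all $T_i$ and $\tilde T_i$ be analytic.

- (a) Suppose that the models are equivalent, both decoders are analytic, and the rows of the differences between the linear parts of $h$ span $\mathbb R^n$. Then $v$ is affine, and it is monomial if $S$ is separated.
- (b) Suppose that the models are equivalent and, in place of Assumption 1(b), both decoders are injective and piecewise affine. If $S$ is separated, then $v$ is componentwise up to a permutation, whatever $h$ is.
- (c) If $S$ is not separated, some equivalent model has a linear, non-monomial $v$.

The spanning hypothesis in (a) follows from Assumption 2. By (c), separation is the exact criterion for componentwise recovery in both (a) and (b).

## 5 Related Work

**Auxiliary variables.** Nonlinear ICA is not identifiable in general (Hyvärinen and Pajunen, 1999). Hyvärinen et al. (2019) restore identifiability with $2n+1$ auxiliary values. Khemakhem et al. (2020a) use one more value than the dimension of the sufficient statistic, and Khemakhem et al. (2020b) allow a dependent base measure. Lu et al. (2021) let the dependence itself vary with the condition. Zhang et al. (2024) and Ng et al. (2026) treat smooth dependence described by a graph. All these counts grow at least linearly in $n$. The reduction (2) is standard in this literature, and the term "potential" follows Yi et al. (2026).

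**Restricted decoders.** Fewer environments suffice for linear mixing (Lee et al., 2026) and triangular mixing (Montagna and Locatello, 2026). Kivva et al. (2022) and Wu (2026) need no observed auxiliary variable for piecewise affine decoders with Gaussian mixture priors. Theorem 5(b) follows their approach of working on the affine pieces of the decoder. Theorems 1–4 place no structural restriction on the embedding.

**Singularities of the prior.** The idea that singularities of a density survive smooth mixing is not ours. Barin-Pacela et al. (2024) recover the cells of a grid of discontinuities under a general diffeomorphism. They require the grid to be axis-aligned in both models, and they recover the order of its thresholds. Here the cells are oblique and the competitor's cells are unconstrained. We deduce the axes, the affine geometry of the cells and the whole potential. Manring and Huang (2026) use cancellation of kinks to identify independent Laplace-like sources under analytic mixing. Theorem 5(a) adapts that idea to ReLU interactions. For $C^2$ decoders analytic continuation is unavailable, and we replace it by propagation along edges.

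**Geometry of ReLU networks.** Rolnick and Kording (2020) and Phuong and Lampert (2020) identify weights from the boundaries of linear regions when the input coordinates are known. Our restriction on inactive layers is a form of the transparency condition of Phuong and Lampert. The estimate of cell diameters behind Theorem 2(a) is of a type known in one-bit compressed sensing (Jacques et al., 2013).

## 6 Looking Forward

Our results concern population distributions, and stable estimation of kinks from noisy samples remains to be studied. The bound in Theorem 2(a) is informative only when $N$ is large compared with $n\log N$. Theorems 1, 3 and 4 also need a network that bends in all directions. They do not cover, for example, an affine $T_{NN}$, which the theorem of Lu et al. allows. Deep ReLU networks with inactive layers can have non-convex linear regions, and their ambiguity under $C^2$ decoders is left open.

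## Appendix A: Definitions and Lemmas

A function *vanishes to order $r$* on a set if it and all its partial derivatives of order at most $r$ vanish there. For each facet $F$, fix a nonconstant affine function $\ell_F$ that vanishes on $F$. For $\theta\in\mathbb R^m$, put

$$H_\theta(x)=\operatorname{diag}\big(\theta^\top S_1''(x_1),\dots,\theta^\top S_n''(x_n)\big),$$

and define $\tilde H_\theta$ likewise.

**Lemma 1.** Let Assumption 1 hold.

- (a) For equivalent models, $v=\tilde f^{-1}\circ f$ is a diffeomorphism of $\mathbb R^n$ with the regularity of the decoders, and (2) holds.
- (b) In the ratio regime, if $A$ is monomial and $w$ is a $C^2$ diffeomorphism with $G\circ w=G$, then some equivalent model has $v=A\circ w$.

*Proof.* (a) Divide the characteristic function of $O$ by that of $\epsilon$ and use continuity. This shows that $f(X)$ and $\tilde f(\tilde X)$ have the same law at each condition. The supports of these laws are the two closed images, which therefore coincide. Two embeddings onto one submanifold differ by a diffeomorphism of the same regularity. Hence $p(x\mid u)=\tilde p(v(x)\mid u)|\det Dv(x)|$ almost everywhere. This gives (2) almost everywhere, and then everywhere by continuity.

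(b) Take $\tilde f=f\circ v^{-1}$, $\tilde T=T\circ A^{-1}$, $\tilde\lambda=\lambda$ and $\tilde Z=Z$. After reordering, $\tilde T$ has the form (1). Choose $\tilde Q$ so that $\tilde p(\cdot\mid u_0)$ is the image of $p(\cdot\mid u_0)$ under $v$. The images of the other priors have log-ratios $G\circ v^{-1}=G\circ A^{-1}$ to this density, so they equal the $\tilde p(\cdot\mid u_a)$. ∎

**Lemma 2.** In a tiling, every nonempty face contains a vertex, and any two vertices are joined by a path of bounded edges. Each coordinate function maps $\Gamma$ onto $\mathbb R$.

*Proof.* We use standard facts about polyhedra (Schrijver, 1986). A generic segment shows that any two cells are joined by a chain of cells sharing facets. Cells that share a facet have the same lineality space. One cell has a vertex, so all cells and all their faces have vertices. The graph of each cell is connected, and consecutive cells in a chain share a vertex. This proves the first sentence and shows that $\Gamma$ is connected.

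A linear function that is unbounded above on a polyhedron with a vertex is unbounded above on one of its edges. Hence each coordinate is unbounded above and below on the connected set $\Gamma$. ∎

**Lemma 3** (rigidity of kinks). Let $h$ tile $\mathbb R^n$, let $\tilde h$ be piecewise affine, and let $2\le r\le\infty$. Let $v$ be a $C^r$ diffeomorphism of $\mathbb R^n$ such that $\Psi=h-\tilde h\circ v$ is $C^r$. For a vertex $q$, put $A_q(x)=v(q)+Dv(q)(x-q)$.

- (a) For each cell $R$, the map $\tilde h$ agrees on $v(R)$ with an affine map $\tilde h_R$.
- (b) For each facet $F$, the function $\tilde\ell_F=\ell_F\circ A_q^{-1}$ is the same for all vertices $q\in F$. Moreover, $\tilde\ell_F\circ v-\ell_F$ vanishes to order $r$ on $F$.
- (c) The map $v-A_q$ vanishes to order $r$ at $q$.
- (d) If an edge $L$ with direction $e$ contains $q$, then the component of $A_q^{-1}\circ v-\mathrm{id}$ orthogonal to $e$ vanishes to order $r$ on $L$.

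*Proof.* (a) On the connected open set $v(\operatorname{int}R)$, the map $\tilde h=(h_R-\Psi)\circ v^{-1}$ is $C^1$. Its derivative is continuous and takes finitely many values on a dense subset, so it is constant. Continuity extends the affine formula to $v(R)$.

(b) The $C^r$ map $h_R-\tilde h_R\circ v$ equals $\Psi$ on $R$. Since $R$ is the closure of its interior, their derivatives up to order $r$ also agree on $R$. Let $R,R'$ be the two cells containing $F$. Subtracting shows that

$$(h_R-h_{R'})-(\tilde h_R-\tilde h_{R'})\circ v$$

vanishes to order $r$ on $F$. By Definition 1, $h_R-h_{R'}=\ell_F\,c$ for a nonzero $c\in\mathbb R^m$. Choose $\theta$ with $\theta^\top c=1$, and define $\tilde\ell_F=\theta^\top(\tilde h_R-\tilde h_{R'})$. Then $\tilde\ell_F\circ v-\ell_F$ vanishes to order $r$ on $F$. Its first-order Taylor expansion at any vertex $q\in F$ gives $\tilde\ell_F\circ A_q=\ell_F$.

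(c), (d) By (b), the function $\nabla\ell_F\cdot(A_q^{-1}(v(x))-x)$ vanishes to order $r$ on each facet $F$ containing $q$. The normals of the facets containing $q$ span $\mathbb R^n$. Those of the facets containing $L$ span $e^\perp$. ∎

When Lemma 3 applies, we write $G_R=S+h_R$ and $\tilde G_R=\tilde S+\tilde h_R$. Both maps are defined on all of $\mathbb R^n$.

The next lemma is the classical uniqueness of joint diagonalization (cf. Belouchrani et al., 1997).

**Lemma 4.** Let $\mathcal H$ be a linear space of diagonal matrices on which the functionals $H\mapsto H_{ii}$ are pairwise linearly independent. If $B$ is invertible and $B^{-\top}HB^{-1}$ is diagonal for all $H\in\mathcal H$, then $B$ is monomial.

*Proof.* A real vector space is not a finite union of proper subspaces. So we can choose an invertible $H_0\in\mathcal H$, and then $H_1\in\mathcal H$ such that $H_0^{-1}H_1$ has distinct diagonal entries. The matrix

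$$BH_0^{-1}H_1B^{-1}=(B^{-\top}H_0B^{-1})^{-1}(B^{-\top}H_1B^{-1})$$

is diagonal. Thus the columns of $B^{-1}$ are eigenvectors of $H_0^{-1}H_1$, hence multiples of coordinate vectors. ∎

**Lemma 5.** Let $w$ be a $C^1$ diffeomorphism of $\mathbb R^n$ that maps each facet of a tiling into the hyperplane of that facet. If $w(q)=q$ and $Dw(q)=I$ at every vertex, then $w(R)=R$ for every cell.

*Proof.* The open set $w(\operatorname{int}R)$ has boundary $w(\partial R)$. This boundary lies in supporting hyperplanes of $R$, so it misses $\operatorname{int}R$. Take a vertex $q$ of $R$ and $z\in\operatorname{int}R$. For small $t>0$, convexity gives

$$w(q+t(z-q))=q+t(z-q)+o(t)\in\operatorname{int}R.$$

Since $\operatorname{int}R$ is connected, $\operatorname{int}R\subset w(\operatorname{int}R)$, and this holds for every cell.

If the open set $w(\operatorname{int}R)$ were not contained in $R$, it would meet $\operatorname{int}R'\subset w(\operatorname{int}R')$ for some $R'\ne R$. This contradicts injectivity. Taking closures gives $w(R)=R$. ∎

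**Lemma 6.** Let $G$ be $C^\infty$ near a closed ball $\mathcal B$ with center $z$ and radius $\rho$. Suppose that $DG$ has rank at most $r<n$ on $\mathcal B$, and that some $r\times r$ minor has no zero there (for $r=0$ the minor is 1). Then there is a $C^\infty$ diffeomorphism $w$, equal to the identity outside $\mathcal B$, with $G\circ w=G$ and $\|w(z)-z\|=\rho/2$.

*Proof.* Pick a column $j$ outside the minor. Set $\xi_j=1$, and set the other entries of $\xi$ outside the minor's columns to zero. Solve for the remaining entries so that the minor's $r$ rows of $DG$ annihilate $\xi$. These rows span the row space, so $\xi$ is a smooth vector field on $\mathcal B$ with $DG\,\xi=0$.

Along its integral curve from $z$, the coordinate $x_j$ has unit speed. The curve therefore first reaches distance $\rho/2$ from $z$ at some finite time. Multiply $\xi$ by a smooth cutoff that is supported in $\operatorname{int}\mathcal B$ and equals 1 on the concentric ball of radius $\rho/2$. Let $w$ be the flow at that time. ∎

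## Appendix B: Proofs

### B.1 Proof of Theorem 1

The converse is Lemma 1(b). For the direct statement, we find the axes at one vertex, propagate them along the skeleton, and then recover the potential and the cells.

By (2), $h-\tilde h\circ v=\tilde S\circ v-S$ is $C^2$, so Lemma 3 applies with $r=2$. On a cell $R$ we have $G_R=\tilde G_R\circ v$. Differentiating in the interior and using continuity gives, for all $x\in R$ and $\theta\in\mathbb R^m$,

$$DG_R(x)=D\tilde G_R(v(x))\,Dv(x),\tag{3}$$

$$H_\theta(x)=Dv(x)^\top\tilde H_\theta(v(x))\,Dv(x)+\sum_j\theta^\top\partial_j\tilde G_R(v(x))\,\nabla^2v_j(x).\tag{4}$$

**Step I: one vertex.** Let $q$ be the vertex in Assumption 3(a). By Lemma 3(c), the sum in (4) vanishes at $q$. Lemma 4, applied to $\{H_\theta(q):\theta\in\mathbb R^m\}$, shows that $A=A_q$ is monomial.

Replace $\tilde G$ by $\tilde G\circ A$ and $v$ by $A^{-1}\circ v$. The new $\tilde G$ is still an additive $C^2$ map plus a piecewise affine map, so Lemma 3, (3) and (4) still apply. Now $v(q)=q$ and $Dv(q)=I$. In particular, $\det Dv>0$ everywhere.

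**Step II: propagation along an edge.** Let $q$ be any vertex with $v(q)=q$ and $Dv(q)=I$. Let $L$ be an edge at $q$ with direction $e$, and let $R$ be a cell containing $L$. By Lemma 3(d), at each $x\in L$,

$$B:=Dv(x)=I+e\varphi^\top,\qquad\nabla^2v_j(x)=e_jC,$$

for some vector $\varphi$ and symmetric matrix $C$ depending on $x$.

Since $Be=(\det B)e$, equation (3) gives $\partial_eG(x)=(\det B)\,D\tilde G_R(v(x))e$. The sum in (4) is therefore

$$\frac{\theta^\top\partial_eG(x)}{\det B}\,C,$$

and it vanishes whenever $\theta\perp\partial_eG(x)$.

Let $x$ belong to the dense set in Assumption 3(b). Avoiding three proper subspaces of $\partial_eG(x)^\perp$, choose $\theta\perp\partial_eG(x)$ so that $a=H_\theta(x)e$ has at least three nonzero entries. Write $B^{-1}=I+e\psi^\top$, and put $\sigma=e^\top a$ and $b=a+\frac\sigma2\psi$. Then (4) becomes

$$\tilde H_\theta(v(x))=(I+\psi e^\top)H_\theta(x)(I+e\psi^\top)=H_\theta(x)+\psi b^\top+b\psi^\top .$$

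Hence $\psi b^\top+b\psi^\top$ is diagonal. Suppose that $\psi\ne0$.

- If $b\ne0$, this matrix has range $\operatorname{span}\{\psi,b\}$, which contains $a$. But every vector in the range of a diagonal matrix of rank at most two has at most two nonzero entries. This contradicts the choice of $\theta$.
- If $b=0$, then $\sigma\ne0$ and $\psi=-2a/\sigma$. Thus $\det B^{-1}=1+\psi^\top e=-1$, contradicting $\det Dv>0$.

So $\psi=0$ and $Dv(x)=I$. By density, $Dv=I$ on $L$. Integrating from $q$ gives $v(x)=x$ on $L$. The argument can then be repeated at the other endpoint of $L$, if there is one. By Lemma 2, $v(x)=x$ and $Dv(x)=I$ on all of $\Gamma$. This is (iii).

**Step III: the potential and the cells.** For $x\in\Gamma\cap R$, equation (3) now reads

$$S_i'(x_i)-\tilde S_i'(x_i)=\partial_i(\tilde h_R-h_R).$$

The right side takes finitely many values. By Lemma 2, $x_i$ ranges over $\mathbb R$ as $x$ ranges over $\Gamma$. The continuous function $S_i'-\tilde S_i'$ therefore has finite range, so it is constant.

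It follows that $G_R-\tilde G_R$ is affine for each cell $R$. It vanishes to first order at a vertex of $R$, so $G_R=\tilde G_R$ on $\mathbb R^n$.

Every $A_q$ is now the identity, so Lemma 3(b) shows that $v$ maps each facet into its own hyperplane. Lemma 5 gives $v(R)=R$. On $R=v(R)$ we then have $\tilde G=\tilde G_R=G_R=G$. Undoing the normalization of Step I yields (i), and (2) then yields (ii). ∎

### B.2 Proof of Theorem 2

**Part (a).** By Proposition 1, Fubini's theorem and Theorem 1, the points $x$ and $y=A^{-1}(v(x))$ lie in one closed cell of the first-layer hyperplane arrangement. Their lifts $\bar x=(x,1)$ and $\bar y=(y,1)$ lie in one closed cone of the corresponding arrangement of $N$ linear hyperplanes in $\mathbb R^{n+1}$. Almost surely these hyperplanes are in general position. Each cone is then generated by its extreme rays, and each extreme ray is half of a line cut out by $n$ hyperplanes.

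Fix two sets of $n$ hyperplanes, and choose one half of each resulting line. Condition on these hyperplanes. If the two rays make an angle $\beta$, each of the at least $N-2n$ other hyperplanes strictly separates them, independently, with probability $\beta/\pi$. So the probability that some cone has two extreme rays at an angle greater than $\alpha$ is at most

$$4\binom Nn^2\exp\big(-\alpha(N-2n)/\pi\big)\le\delta .$$

Assume that this does not happen. We may also assume $\alpha\le\frac12$, since otherwise the claim is empty. The unit generators of each cone have pairwise inner products at least $\cos\alpha>0$. Expanding $\bar x$ and $\bar y$ in these generators gives $\bar x\cdot\bar y\ge\|\bar x\|\|\bar y\|\cos\alpha$. Consequently,

$$\|x-y\|\le\|\bar x\wedge\bar y\|\le\alpha\|\bar x\|\|\bar y\|\le\alpha\|\bar x\|\big(\|\bar x\|+\|x-y\|\big).$$

If $\alpha\|\bar x\|\le\frac12$, this gives $\|x-y\|\le2\alpha\|\bar x\|^2$.

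**Part (b).** Constants below depend only on $n$ and $K$. The $\eta$-neighborhood of a hyperplane meets the ball $\{\|x\|\le\frac12\}$ in volume $O(\eta)$. So for $\eta=c_1/N$, the unit ball contains a closed ball $\mathcal B_0$ of radius $\eta$ that misses all $N$ hyperplanes. On $\mathcal B_0$, the map $G$ is polynomial, and $DG$ has maximal rank $r\le m<n$.

Let $P$ be an $r\times r$ minor that is not identically zero. Its degree is at most $nK$. Let $z$ maximize $|P|$ on the concentric ball of radius $\eta/2$. Rescaling and the equivalence of norms on polynomials of bounded degree give

$$\sup_{\mathcal B_0}\|\nabla P\|\le C_1|P(z)|/\eta.$$

Thus $P$ has no zero on a closed ball $\mathcal B\subset\mathcal B_0$ with center $z$ and radius $\rho=c_2\eta$. Lemmas 6 and 1(b) give an equivalent model with $v=w$.

Let $A$ be affine, and put $\tau=\sup_{\|x\|\le1}\|A(w(x))-x\|$. Since $w$ fixes $\partial\mathcal B$, we have $\|A(y)-y\|\le\tau$ on $\partial\mathcal B$, and by convexity on $\mathcal B$. Taking $y=w(z)$ gives

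$$\rho/2=\|y-z\|\le\|y-A(y)\|+\|A(y)-z\|\le2\tau.$$

Hence $\tau\ge c_1c_2/(4N)$. ∎

### B.3 Proof of Theorem 3

Clearly (i) implies (ii). Suppose that (iii) fails in some cell. Apply Lemma 6 near an interior point where the rank is maximal. This gives $w\ne\mathrm{id}$ equal to the identity outside a ball. Since $n\ge2$, such a map is not componentwise up to a permutation. By Lemma 1(b), (ii) fails.

Assume (iii), and let $w$ be as in Theorem 1. The set

$$\mathcal Z=\{x:w(x)=x,\ Dw(x)=I\}$$

is closed and contains $\Gamma$. It suffices to show that it is open.

Let $\Omega$ be the set of interior points of cells at which $DG$ has rank $n$. It is dense because each $G_R$ is analytic. It is invariant under $w$, by Theorem 1(ii) and the chain rule.

We use Gabrielov's finiteness theorem (see Bierstone and Milman, 1988, Theorem 3.14): *if $\mathcal K\subset\mathbb R^n$ is compact and semianalytic, and $g:\mathbb R^n\to\mathbb R^m$ is analytic, then the number of connected components of $\mathcal K\cap g^{-1}(y)$ is bounded independently of $y$.*

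Fix $x_0\in\mathcal Z$ and a closed ball $\mathcal B$ centered at $x_0$. Apply the theorem to each $G_R$ on $\mathcal B\cap R$. Points of $\Omega$ are isolated in their fibers. So there is an integer $\nu$ such that each fiber of $G$ has at most $\nu$ points in $\Omega\cap\mathcal B$.

For $x\in\Omega$ near $x_0$, the points $x,w(x),\dots,w^\nu(x)$ lie in $\Omega\cap\mathcal B$ and in one fiber. Two of them coincide, so $w^{\nu!}(x)=x$. By density, $w^{\nu!}$ is the identity near $x_0$.

Now use the averaging argument of Bochner (1945). The map $\Phi=\sum_{j=0}^{\nu!-1}w^j$ satisfies $\Phi\circ w=\Phi$ near $x_0$, and $D\Phi(x_0)=\nu!\,I$. Hence $\Phi$ is injective near $x_0$, and $w$ is the identity there. So $\mathcal Z=\mathbb R^n$ and $v=A$. ∎

### B.4 Proof of Theorem 4

By (2), $h-\tilde h\circ v$ is $C^\infty$, so Lemma 3 applies with $r=\infty$.

**Step I: each vertex gives a global identity.** Let $q$ be a vertex of a cell $R$. The smooth map $G_R-\tilde G_R\circ v-\kappa\log|\det Dv|$ is zero on $R$, so its Taylor series at $q$ is zero. By Lemma 3(c), this series is unchanged when $v$ is replaced by $A_q$. The resulting map is analytic, so

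$$G_R=\tilde G_R\circ A_q+\kappa\log|\det DA_q|\qquad\text{on }\mathbb R^n.\tag{5}$$

**Step II: the maps $A_q$ coincide.** Let $q,q'$ be the endpoints of an edge of $R$ with direction $e$, and put $M=A_q^{-1}\circ A_{q'}$. By Lemma 3(b), $\ell_F\circ M=\ell_F$ for every facet containing this edge. Hence $M(x)=x+\phi(x)e$ for an affine function $\phi$.

Put $\mu=\det DM=1+\nabla\phi\cdot e$. Since $\det Dv$ has constant sign, $\mu>0$. Exchanging $q$ and $q'$ if necessary, assume $\mu\le1$. By (5),

$$G_R\circ M=G_R-\kappa\log\mu.$$

Suppose that $\phi\not\equiv0$. We claim that $G_R$ is invariant under a nonzero translation along $e$. If $\phi$ is constant, this is immediate. Otherwise $M$ fixes the hyperplane $\{\phi=0\}$ pointwise, so $\kappa\log\mu=0$ and $G_R\circ M=G_R$. Note also that $\phi\circ M=\mu\phi$.

- If $\mu<1$, then $M^j(x)$ converges to the point where the line $x+\mathbb Re$ meets $\{\phi=0\}$. So $G_R$ is constant on each such line.
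- If $\mu=1$, then $M^j(x)=x+j\phi(x)e$. The analytic map $G_R(x+e)-G_R(x)$ vanishes on the hyperplanes $\{\phi=1/j\}$ for $j\ge1$. Its zeros accumulate on every transversal line, so it vanishes identically.

This proves the claim. Differentiating the invariance in a coordinate $i$ with $e_i\ne0$ shows that $S_i'$ has a nonzero period, contrary to the hypothesis. Hence $A_q=A_{q'}$. By Lemma 2, all the $A_q$ equal one map $A$.

**Step III: conclusion.** By Lemmas 3(b) and 5, $A^{-1}\circ v$ preserves each cell. So $\tilde G=\tilde G_R$ on $A(R)=v(R)$, and (5) gives the stated identity.

Let $B=DA$. Differentiating (5) twice gives $H_\theta(x)=B^\top\tilde H_\theta(A(x))B$ for all $x$ and $\theta$. If $S$ is separated, Lemma 4 applies to the span of all the $H_\theta(x)$, so $B$ is monomial. ∎

### B.5 Proof of Theorem 5

**Part (a).** By (2), $\Psi=h-\tilde h\circ v$ is analytic. Let $g$ be an affine map that equals $h$ on an open set. On a smaller open set, $\tilde h\circ v=\tilde g\circ v$ for some affine $\tilde g$. Analytic continuation gives $\Psi=g-\tilde g\circ v$ on $\mathbb R^n$. For two such maps,

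$$g_1-g_2=(\tilde g_1-\tilde g_2)\circ v.$$

By the spanning hypothesis, each $x_i$ is an affine function of $v(x)$, so $v$ is affine. Then $S-\tilde S\circ v$ is both analytic and piecewise affine, hence affine. If $S$ is separated, taking Hessians and applying Lemma 4 shows that $v$ is monomial.

**Part (b).** Each decoder's image is a finite union of closed polyhedra. As in Lemma 1, the images coincide and the bijection $v$ transports the priors. It is affine on each of finitely many closed polyhedra covering $\mathbb R^n$, so it is piecewise affine.

Choose a hyperplane arrangement on whose cells $v$, $h$ and $\tilde h\circ v$ are all affine. Inside a cell, (2) holds and $B=Dv$ is constant and invertible. So $H_\theta(x)=B^\top\tilde H_\theta(v(x))B$ there. By analyticity, the $H_\theta(x)$ with $x$ in an open set span the same space as those with $x\in\mathbb R^n$. By Lemma 4, $B$ is monomial.

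Let $B,B'$ belong to cells that share a facet. The monomial matrix $B^{-1}B'$ is the identity on a linear hyperplane, and its determinant is positive because $v$ is injective. All its eigenvalues are therefore positive. A cycle of length $l\ge2$ in its permutation would contribute all the $l$-th roots of a nonzero number as eigenvalues, which is impossible. So $B^{-1}B'$ is diagonal.

Thus $Dv$ has the same pattern of nonzero entries on every cell. Since $v$ is piecewise affine, it is componentwise up to a permutation.

**Part (c).** Let $S_i''(x_i)$ and $S_j''(x_j)$ be linearly dependent, with $i\ne j$. If one of them is zero, say $S_i''$, let $A$ be the shear that replaces $x_i$ by $x_i+x_j$. Otherwise both are constant, and

$$S_i(x_i)+S_j(x_j)=(a_1x_i^2+a_2x_j^2)\,c+\text{affine terms},$$

with $a_1a_2\ne0$ and $c\in\mathbb R^m$. In this case let $A$ act on the $(x_i,x_j)$-plane by a non-monomial linear map of determinant one that preserves this quadratic form, and let it fix the other coordinates.

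In both cases $S\circ A^{-1}$ is additive and analytic, and $h\circ A^{-1}$ is piecewise affine. Use the components of their summands as sufficient statistics. In the ratio regime, use the image of $p(\cdot\mid u_0)$ as the base measure. The images of the priors under $A$ then have the form (1) in the same regime. With $\tilde f=f\circ A^{-1}$ we obtain an equivalent model with $v=A$. ∎

### B.6 Proof of Proposition 1

Write $S_i=\Lambda_iT_i$ and $h=\Lambda_0T_{NN}+\text{const}$. The tuple $\Lambda=(\Lambda_0,\dots,\Lambda_n)$ is a surjective linear function of the natural parameters. It therefore suffices to exclude a null set of pairs $(\omega,\Lambda)$, where $\omega$ collects the weights and biases. We repeatedly use that a nonzero analytic function has a null zero set.

The signs of the preactivations divide $\mathbb R^n$ into a finite polyhedral complex (Grigsby and Lindsey, 2022). Generically, the first $n$ hyperplanes of the first layer meet in a single point $q$, which is a vertex of this complex.

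For a pattern $s$ of nonzero signs, freeze the slope of each activation according to $s$. Let $y_j^s$ be the resulting preactivation of unit $j$. It is affine in $x$ and polynomial in $\omega$. Let $G^s$ be the resulting potential.

**Part (a).** For distinct units $j,j'$, with $j'$ in a layer no earlier than $j$, the bias of $j'$ enters $y_{j'}^s$ additively and does not enter $y_j^s$. So, generically, no $y_j^s$ is identically zero, and no two with the same $s$ vanish on the same hyperplane.

Each cell then has a pattern of nonzero signs. A unit that changes sign across a facet vanishes on it, so the patterns of adjacent cells differ at exactly one unit $j$. Thus

$$h_R-h_{R'}=\pm(1-\gamma)\,y_j^s\,\Lambda_0g_j^s,$$

where $g_j^s$ is the derivative of the frozen network's output with respect to the output of unit $j$.

By hypothesis, in the pattern of a cell every later hidden layer has a unit with nonzero slope. So $\Lambda_0g_j^s$ is a nonzero polynomial in $(\omega,\Lambda_0)$. Excluding the zero sets of these finitely many polynomials proves (a).

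**Part (b).** Choose a non-affine component $t_i$ of each $T_i$. The vertex $q$ is an invertible linear function of $n$ biases, so generically $t_i''(q_i)\ne0$ for all $i$. Since $m\ge2$, the vectors $\Lambda_iT_i''(q_i)$ are then pairwise independent for almost every $\Lambda$. This is Assumption 3(a).

Each edge lies on a line defined by $n-1$ functions $y_j^s$ with independent gradients, where $s$ is the pattern of a cell containing it. There are finitely many such choices. Fix one for which the generalized cross product $e(\omega)$ of the gradients is not identically zero. Rotating the input weights rotates $e(\omega)$, so none of its coordinates is the zero polynomial. Generically, all of them are nonzero.

Parametrize the line by $x(\tau)=x^0(\omega)+\tau e(\omega)$, where $x^0(\omega)$ is its point nearest the origin. Let $\Delta_i(\tau,\omega,\Lambda)$ be the determinant of the first two rows of the matrix with columns $S_i''(x_i(\tau))$ and $\partial_eG^s(x(\tau))$. It is analytic in its arguments.

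For fixed $\omega$, pick $j\ne i$. Choose $\Lambda$ so that $S_i=(t_i,0,\dots,0)$, $S_j=(0,t_j,0,\dots,0)$, and all other blocks vanish. Then

$$\Delta_i=e_j\,t_i''(x_i(\tau))\,t_j'(x_j(\tau)),$$

which is not identically zero in $\tau$. By Fubini's theorem, for almost every $(\omega,\Lambda)$ each $\Delta_i$ has only isolated zeros in $\tau$. Away from these zeros, all $n\ge3$ vectors $e_iS_i''(x_i)$ lie outside the span of $\partial_eG$. This is Assumption 3(b).

**Part (c).** Fix $s$ and $\omega$. The determinant of the first $n$ rows of $DG^s(x)$ is analytic in $(x,\Lambda)$. When $\Lambda_0=0$ and $S_i$ is $t_i$ times the $i$-th coordinate vector, it equals $\prod_it_i'(x_i)$, which is not identically zero. So for almost every $(\omega,\Lambda)$, this determinant is nonzero on a dense set of $x$, for each of the finitely many patterns. ∎
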